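\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lip}{lip}

\begin{document}

\title{A Sharp $\kappa^{-1/4}$ Scaling Threshold for a Non-monotone Scaled Gradient Method on Unconstrained Strongly Quasiconvex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the order of the worst-case R-linear rate of the scaled gradient modified non-monotone method of Ansari, Babu, Sahu and Yao. We treat unconstrained problems whose objective is $\gamma$-strongly quasiconvex and has an $L$-Lipschitz gradient. Let $L$ and the line search parameters be fixed, let $\kappa=L/\gamma$ be large, and let the scaling matrices have eigenvalues in $[1/\mu,\mu]$. The worst convergence factor over all dimensions is $1-\Theta(1/N)$, uniformly in $\mu\ge1$, where
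$N\asymp\mu^2\kappa+(\mu-1)^4\mu^{-2}\kappa^2$.
Thus the known factor $1-\Theta(\kappa^{-2})$ improves to $1-\Theta(\kappa^{-1})$ exactly when $\mu-1=O(\kappa^{-1/4})$. The lower bound holds at every iteration. It needs only dimension $O(\log\kappa)$ for fixed $\mu>1$, and only diagonal scaling matrices for $\mu\le2$.
\end{abstract}

\noindent\textbf{AMS classification:} 90C26; 90C60; 49M37; 65Y20

\section{Introduction}\label{S1}

The scaled gradient iteration $x_{k+1}=x_k+\lambda_kd_k$, with $d_k=-\alpha_k\D_k\nabla f(x_k)$ and a symmetric positive definite matrix $\D_k$, is a standard tool for the problem
\begin{equation}\label{P}
\min_{x\in\R^n}f(x).
\end{equation}
Its step size is often selected by a non-monotone line search. Grippo et al.~\cite{GLL} compared the trial value with the largest of several recent function values, and Zhang and Hager~\cite{ZH} compared it with an average. Bonettini et al.~\cite{BZZ} combined a non-monotone search with scaled projections onto a closed convex set $K$, allowing any matrices $\D_k$ with eigenvalues in an interval $[1/\mu,\mu]$. Bonettini and Prato~\cite{BP} and Yan et al.~\cite{YWH} obtained rates for such methods under convexity assumptions.

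Ansari et al.~\cite{ABSY} recently proposed the scaled gradient modified non-monotone method (in short, SGM). Their Theorem~4.1 gives linear convergence when $f$ is strongly quasiconvex with modulus $\gamma$ and $\nabla f$ is $L$-Lipschitz. It uses a direction assumption which is automatic for $K=\R^n$. With $\kappa=L/\gamma$ and all parameters other than $\gamma$ fixed, the factor in their proof is $1-\Theta(\kappa^{-2})$. The square enters through Korablev's inequality $f-\min f\le C L\gamma^{-2}\|\nabla f\|^2$; see \cite[Proposition~7]{LMV}.

Earlier work does not decide whether the square is needed. On the same class, Lara et al.~\cite{LMV} obtained the factor $1-1/(4\kappa^2)$ for the unscaled gradient method, whereas their bound $e^{-\gamma t/2}$ for the gradient flow is linear in $\gamma$. For strongly convex functions, de Klerk et al.~\cite{KGT} and Uschmajew and Vandereycken~\cite{UV} showed that a fixed acute angle between $d_k$ and $-\nabla f(x_k)$ costs only a constant factor in the iteration count. Guille-Escuret et al.~\cite{GGIM} proved a lower bound of order $\kappa^2$ under a restricted secant inequality and an upper error bound. Their class requires neither quasiconvexity nor a Lipschitz gradient, and their bound lasts for fewer than $n$ iterations.

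In this study, we show that the answer is governed by the fourth power of $\mu-1$. Put
\begin{equation}\label{N}
\eps=\frac{\mu^2-1}{\mu^2+1},\qquad
\sigma=\sqrt{1-\eps^2}=\frac{2\mu}{\mu^2+1},\qquad
N=\frac{\kappa+\eps^4\kappa^2}{\sigma^2}\asymp\mu^2\kappa+\frac{(\mu-1)^4}{\mu^2}\kappa^2 .
\end{equation}
Let $\rho$ be the supremum of $\limsup_k(f(x_k)-\min f)^{1/k}$ over all dimensions, all such functions and all runs of SGM on \eqref{P} with eigenvalue bounds $[1/\mu,\mu]$. Theorems~\ref{upper} and~\ref{lower} give
\begin{equation}\label{main}
\frac cN\le1-\rho\le\frac CN,\qquad\forall\,\mu\ge1,\ \forall\,\kappa>C,
\end{equation}
where $c,C>0$ depend only on $L$ and the line search parameters. The worst-case asymptotic number of iterations per digit is therefore of order
\[
\begin{cases}
\kappa,&0\le\mu-1\le\kappa^{-1/4},\\
(\mu-1)^4\kappa^2,&\kappa^{-1/4}\le\mu-1\le1,\\
\mu^2\kappa^2,&\mu\ge2.
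\end{cases}
\]
In particular, the exponent of $\kappa$ in \cite[Theorem~4.1]{ABSY} cannot be lowered for any fixed $\mu>1$, even for diagonal matrices in dimension $O(\log\kappa)$.

Section~\ref{S2} collects notation and basic inequalities. Section~\ref{S3} recalls the method and proves the improved rate. Section~\ref{S4} constructs the worst-case function, and Section~\ref{S5} chooses the scaling matrices which make the method slow on it.

\section{Preliminaries}\label{S2}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $z_+=\max\{z,0\}$. For $\mu\ge1$, $\mathfrak D_\mu$ is the set of symmetric matrices with spectrum in $[1/\mu,\mu]$. The numbers $\eps,\sigma,N$ are always those of \eqref{N}.

\begin{definition}
A function $f:\R^n\to\R$ is strongly quasiconvex with modulus $\gamma>0$ if
\[
f(tx+(1-t)y)\le\max\{f(x),f(y)\}-\tfrac\gamma2t(1-t)\|x-y\|^2,\quad\forall x,y\in\R^n,\ \forall t\in[0,1].
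\]
For $0<\gamma\le L$, the class $\mathcal F(L,\gamma)$ consists of all such functions, in any dimension, whose gradient is $L$-Lipschitz.
\end{definition}

This is the standard definition; the factor $t(1-t)$ is missing from the display in \cite{ABSY}. Each $f\in\mathcal F(L,\gamma)$ has a unique minimizer $x^*$ \cite[Lemma~2]{LMV}. By a theorem of Vladimirov et al.~\cite{VNC}, restated in \cite[Theorem~3]{LMV}, a differentiable $f$ is strongly quasiconvex with modulus $\gamma$ if and only if
\begin{equation}\label{char}
f(y)\le f(x)\quad\Longrightarrow\quad\ip{\nabla f(x)}{y-x}\le-\tfrac\gamma2\|y-x\|^2 .
\end{equation}

The next statement is the angle form of the classical Kantorovich inequality.

\begin{proposition}\label{kant}
If $\D\in\mathfrak D_\mu$, then $\ip g{\D g}\ge\sigma\|g\|\|\D g\|$ for all $g$. Conversely, if $g,d$ are unit vectors with $\ip gd=\sigma$, then $d=\D g$ for some $\D\in\mathfrak D_\mu$.
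\end{proposition}

\begin{proof}
The matrix $(\mu I-\D)(\D-\mu^{-1}I)$ is positive semidefinite, so
\[
(\mu+\mu^{-1})\ip g{\D g}\ge\|g\|^2+\|\D g\|^2\ge2\|g\|\|\D g\|.
\]
The converse is trivial for $\mu=1$. Otherwise, choose orthonormal coordinates in the plane of $g,d$ in which these vectors are positive multiples of $(1,\mu)$ and $(\mu,1)$. Take $\D=\operatorname{diag}(\mu,1/\mu)$ on this plane and the identity on its orthogonal complement.
\end{proof}

The fourth power comes from the following inequality. Its proof uses Nesterov's idea of bounding $f(x)$ through the distance from the minimizer to the tangent hyperplane at $x$ \cite[Section~3.2]{Nes}.

\begin{proposition}\label{quartic}
Let $f\in\mathcal F(L,\gamma)$ with $x^*=0$ and $f(0)=0$. For $x\ne0$ and $g=\nabla f(x)$,
\[
\frac{2\eps\|g\|\|x\|-\ip gx}{\|x\|^2}\le16\,\eps^4\kappa\,\frac{\|g\|^2}{f(x)} .
\]
\end{proposition}

\begin{proof}
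Put $r=\|x\|$. By \eqref{char}, $\ip gx\ge\gamma r^2/2$. Hence $q=\ip gx/\|g\|$ is positive and $\|g\|\ge\gamma r^2/(2q)$. We may assume $q<2\eps r$, since otherwise the left side is nonpositive.

The point $y=qg/\|g\|$ satisfies $\ip g{y-x}=0$. By \eqref{char} and the descent lemma, $f(x)\le f(y)\le Lq^2/2$. Therefore
\[
\frac{\|g\|^2}{f(x)}\ge\frac{\|g\|r^2}{\kappa q^3}\ge\frac{\|g\|}{8\kappa\eps^3r},
\]
which gives the assertion.
\end{proof}

\section{Scaled Gradient Method and Its Rate of Convergence}\label{S3}

In this section, we recall the method of \cite{ABSY} for $K=\R^n$ and prove the first inequality in \eqref{main}.

\medskip\hrule
\begin{algorithm}[SGM \cite{ABSY}]\label{alg}
Choose $x_0\in\R^n$, $0<\delta_1<\beta<1$, $\delta_2>0$, and sequences $\alpha_k\in[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$ and $\eta_k\in[0,\eta_{\max}]\subset[0,1)$. Put $\T_0=f(x_0)$. For $k=0,1,\dots$, do the following.

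\noindent{\sc Step 1:} Stop if $g_k=\nabla f(x_k)$ is zero. Otherwise pick $\D_k\in\mathfrak D_\mu$, and put $d_k=-\alpha_k\D_kg_k$ and $s_k=-\ip{g_k}{d_k}/\|d_k\|^2$.

\noindent{\sc Step 2:} Put $\lambda_k=s_k\beta^{j_k}$, with the least integer $j_k\ge0$ for which
\[
f(x_k+\lambda_kd_k)\le\T_k+\delta_1\lambda_k\ip{g_k}{d_k}-\delta_2\lambda_k^2\|d_k\|^2 .
\]
{\sc Step 3:} Put $x_{k+1}=x_k+\lambda_kd_k$ and $\T_{k+1}=\eta_{k+1}\T_k+(1-\eta_{k+1})f(x_{k+1})$.
\end{algorithm}
\hrule\medskip

A run which stops is continued as a constant sequence. Let $p_k=-s_kd_k$. This is the orthogonal projection of $g_k$ onto the line spanned by $\D_kg_k$. With $h_k=\beta^{j_k}$, Proposition~\ref{kant} gives
\begin{equation}\label{step}
x_{k+1}=x_k-h_kp_k,\quad\ip{g_k}{p_k}=\|p_k\|^2,\quad
\sigma\|g_k\|\le\|p_k\|\le\|g_k\|,\quad\|g_k-p_k\|\le\eps\|g_k\| .
\end{equation}
The test in {\sc Step 2} reads $f(x_k-hp_k)\le\T_k-(\delta_1h+\delta_2h^2)\|p_k\|^2$. If $f(x_k)\le\T_k$, the descent lemma shows that it holds for $h\le(1-\delta_1)/(L/2+\delta_2)$. By induction, the method is well defined, and
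\[
f(x_k)\le\T_k,\qquad1\ge h_k\ge\underline h:=\min\Big\{1,\frac{\beta(1-\delta_1)}{L/2+\delta_2}\Big\}.
\]

\begin{theorem}\label{upper}
There exists $c>0$, depending only on $L,\beta,\delta_1,\delta_2,\eta_{\max}$, such that for every $f\in\mathcal F(L,\gamma)$, every $\mu\ge1$ and every run of Algorithm~\ref{alg},
\[
f(x_k)-f(x^*)\le\frac L2\|x_0-x^*\|^2\,e^{-ck/N},\qquad\forall k\ge0 .
\]
\end{theorem}

\begin{proof}
Normalize $x^*=0$ and $f(0)=0$, and write $f_k=f(x_k)$, $r_k=\|x_k\|$. Define
\[
c_1=(1-\eta_{\max})\min\Big\{\frac{\delta_1}2,\frac1{2+L/\delta_1}\Big\},\qquad
\omega=\frac{16\eps^4\kappa+3L}{c_1\sigma^2},\qquad V_k=r_k^2\,\T_k^{\,\omega}.
\]
We claim that
\begin{equation}\label{lyap}
V_{k+1}\le e^{-\underline h\gamma/2}V_k .
\end{equation}
We may assume $x_k\ne0$. Put $S=\T_k-f_{k+1}$. Then
\begin{equation}\label{S}
\T_{k+1}\le\T_k-(1-\eta_{\max})S,\qquad S\ge\delta_1h_k\|p_k\|^2\ge\delta_1\sigma^2h_k\|g_k\|^2 .
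\end{equation}

\noindent{\sc Case 1:} $f_k\ge\T_k/2$. Put $G=h_k\|g_k\|^2/f_k$. By \eqref{S}, $\T_{k+1}\le e^{-c_1\sigma^2G}\T_k$. By \eqref{step},
\[
r_{k+1}^2\le r_k^2-h_k\ip{g_k}{x_k}+h_k\big(2\eps\|g_k\|r_k-\ip{g_k}{x_k}\big)+h_k\|g_k\|^2 .
\]
Using $\ip{g_k}{x_k}\ge\gamma r_k^2/2$, Proposition~\ref{quartic} and $f_k\le Lr_k^2/2$, we obtain
\[
r_{k+1}^2\le r_k^2\exp\big(-h_k\gamma/2+(16\eps^4\kappa+L/2)G\big).
\]
The choice of $\omega$ now gives \eqref{lyap}.

\smallskip
\noindent{\sc Case 2:} $f_k<\T_k/2$. The descent lemma and \eqref{S} give $f_{k+1}\le f_k+LS/(2\delta_1)$. Hence $\T_k/2\le(1+L/(2\delta_1))S$, and so $\T_{k+1}\le e^{-c_1}\T_k$. Also $r_{k+1}\le(1+L)r_k$. Thus $V_{k+1}\le e^{2L-3L}V_k$, which implies \eqref{lyap}.

\smallskip
Finally, $f_k\le\min\{\T_k,Lr_k^2/2\}$ and $\T_0\le Lr_0^2/2$. Therefore
\[
f_k^{1+\omega}\le\tfrac L2V_k\le\big(\tfrac L2r_0^2\big)^{1+\omega}e^{-k\underline h\gamma/2}.
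\]
Since $\underline h\gamma/(2+2\omega)\ge c/N$, the proof is complete.
\end{proof}

\begin{remark}
(a) If $\D_k\in\mathfrak D_{\mu_k}$ with $\mu_k\to1$, then \eqref{lyap} eventually holds with $\mu=1+\kappa^{-1/4}$. The asymptotic factor is then at most $1-c/\kappa$.

(b) If $f$ is $\gamma$-strongly convex, then $G\ge2\gamma\underline h$, and the two cases give $\T_{k+1}\le e^{-c\sigma^2/\kappa}\T_k$. So the term $\eps^4\kappa^2$ is absent for strongly convex functions.
\end{remark}

\section{Construction of a Strongly Quasiconvex Function}\label{S4}

The construction has two large parameters: a number $R$, later of order $1/\eps$, and a power of two $M$, later of order $\eps^2\kappa$. We first build a spiral $e^{-t}\xi(t)$ with speed of order $Me^{-t}$, whose direction is within $O(1/R)$ of that of a vector $-a(t)$. We then build a function which is about $e^{-2t}$ on the spiral and has gradient nearly parallel to $a(t)$ there.

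Defining a counterexample through nested convex level sets is an established technique; see Bolte and Pauwels~\cite{BPa}. Here we must also keep the Lipschitz constant of the gradient independent of $M$ and $R$.

In this section, $c,C$ denote positive absolute constants, which may change from line to line. A small number $\nu\in(0,1/100)$ will be fixed in the proof of Proposition~\ref{ufun}. Until then, $c,C$ do not depend on it. We use the norm $\|x\|_\square=\sqrt n\max_i|x_i|\ge\|x\|$.

\subsection{The spiral}

\begin{proposition}\label{curve}
There is $C_\nu$ such that, if $R\ge C_\nu$ and $M=2^m\ge C_\nu R^2$, then there exist $n\le C_\nu R^2\log M$ and $1$-periodic maps $a,\xi:\R\to\R^n$ for which the following assertions hold:
\begin{itemize}
\item[\rm(a)] The map $a$ is affine on each interval $[j/M,(j+1)/M]$, $j\in\mathbb Z$. All coordinates of $a(j/M)$ are $\pm n^{-1/2}$, and $\|a(t)\|\ge1/2$ for all $t$.
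\item[\rm(b)] $\xi'=M(-a+R^{-2}\xi)$ and $\|\xi\|_\square\le CR$.
\item[\rm(c)] $\ip{a(s)}{\xi(s)}\ge2/5$ and $|\ip{a(s)}{\xi(t)}|\le2$ for all $s,t$. Moreover,
\begin{equation}\label{sep}
e^{s-t}|\ip{a(s)}{\xi(t)}|\le\ip{a(s)}{\xi(s)}-\tfrac1{16}\min\{1,M(t-s)\}+\nu,\quad\forall s\le t .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
We describe one random coordinate and then sample it $n$ times.

\smallskip
\noindent{\sc Step 1:} \emph{A bounded random coordinate.}
We multiply the Rudin--Shapiro signs \cite{Rud} by a random Walsh function. Let $j_1,\dots,j_m$ be the binary digits of $j\in\{0,\dots,M-1\}$, least significant first. Let $\pi_1,\dots,\pi_m$ be independent uniform bits. Put
\[
\chi_j=(-1)^{\sum_{i<m}j_ij_{i+1}+\sum_i\pi_ij_i},
\]
and extend $\chi$ with period $M$. Signs with different indices modulo $M$ satisfy $\mathbb E\chi_j\chi_l=0$.

On a dyadic block of length $2^r$, the exponent is $\sum_{i<r}j_ij_{i+1}$ plus an affine function of $j_1,\dots,j_r$. The square of the sum of $\chi$ over the block is therefore
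\[
\sum_{h\in\{0,1\}^r}\pm\sum_{j\in\{0,1\}^r}(-1)^{\sum_ij_i(h_{i-1}+h_{i+1})},\qquad h_0=h_{r+1}=0 .
\]
The inner sum vanishes unless $h_{i-1}=h_{i+1}$ for all $i$, which leaves at most two vectors $h$. Thus the block sum has modulus at most $2^{(r+1)/2}$. An interval of integers splits into dyadic blocks, at most two of each length. So any $l\le M$ consecutive signs have a sum of modulus at most $C\sqrt l$.

Let $\hat a$ be the piecewise linear interpolant of $\chi$, and put
\[
\hat\xi(\tau)=\int_\tau^\infty e^{-(v-\tau)/R^2}\hat a(v)\,dv .
\]
Then $\hat\xi'=-\hat a+R^{-2}\hat\xi$. Splitting into intervals of length at most $R^2$ gives $|\int_\tau^{\tau+v}\hat a|\le CR(1+v/R^2)$ for $v\ge0$. Integration by parts yields $|\hat\xi|\le CR$ for every outcome.

\smallskip
\noindent{\sc Step 2:} \emph{Correlations.}
Let $s=j+\theta$ with $j\in\mathbb Z$ and $0\le\theta<1$. The function $v\mapsto\mathbb E\,\hat a(s)\hat a(v)$ is the sum of the translates, by multiples of $M$, of
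\[
k_s(v)=(1-\theta)(1-|v-j|)_++\theta(1-|v-j-1|)_+ .
\]
This bump is nonnegative, $1$-Lipschitz and supported in $[s-2,s+2]$. It has integral $1$, and $k_s(s)\ge1/2$. Hence $G_s(\tau)=\int_\tau^\infty k_s$ satisfies, for $\tau\ge s$,
\[
G_s(s)=\tfrac12-\tfrac12\theta(1-\theta)(1-2\theta)\ge\tfrac7{16},\qquad
G_s(\tau)\le G_s(s)-\tfrac18\min\{1,\tau-s\}.
\]

Put $P(s,\tau)=\mathbb E\,\hat a(s)\hat\xi(\tau)$. Let $o(1)$ denote terms tending to zero, uniformly in $s,\tau$, as $R\to\infty$ and $M/R^2\to\infty$. At most one bump meets $[\tau,\tau+M/2]$, and all later bumps together contribute $o(1)$ to $P$. So $0\le P\le1+o(1)$, and
\[
e^{(s-\tau)/M}P(s,\tau)=G_s(\tau)+o(1)\qquad(s\le\tau\le s+2).
\]
For $s+2\le\tau\le s+M-2$, we have $P(s,\tau)\le e^{-(s+M-2-\tau)/R^2}+o(1)$. Since $R^2\le M$, this and the bound $P\le1+o(1)$ give
\[
e^{(s-\tau)/M}P(s,\tau)\le e^{-1}+o(1)\qquad(\tau\ge s+2).
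\]
As $e^{-1}<\frac7{16}-\frac1{16}$, we conclude that $P(s,s)\ge\frac7{16}-o(1)$ and
\[
0\le e^{(s-\tau)/M}P(s,\tau)\le P(s,s)-\tfrac1{16}\min\{1,\tau-s\}+o(1),\qquad\forall\tau\ge s .
\]

\noindent{\sc Step 3:} \emph{Sampling.}
Take $n$ independent copies $(\hat a_i,\hat\xi_i)$, and put
\[
a(t)=n^{-1/2}\big(\hat a_i(Mt)\big)_{i\le n},\qquad\xi(t)=n^{-1/2}\big(\hat\xi_i(Mt)\big)_{i\le n}.
\]
The $2M^2$ variables $\hat a(j)\hat a(l)$ and $\hat a(j)\hat\xi(l)$, $0\le j,l<M$, are bounded by $CR$. Let $n=\lceil C\nu^{-2}R^2\log M\rceil$. By Hoeffding's inequality and a union bound, there is a sample for which all their empirical means are within $\nu/100$ of their expectations.

For $\tau\in[l,l+1]$, $\hat\xi(\tau)$ is a combination of $\hat\xi(l+1),\hat a(l),\hat a(l+1)$ with deterministic coefficients in $[0,1]$. So the errors at real arguments are at most $3\nu/100$. All assertions now follow from Steps 1 and 2.
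\end{proof}

From now on, $\|\cdot\|_\circ$ is either of the norms $\|\cdot\|$ and $\|\cdot\|_\square$. All statements hold for both choices, and the functions constructed do not depend on the choice. For large $R$,
\begin{equation}\label{sizes}
\|a\|_\circ\le1,\qquad\|a'\|_\circ\le2M,\qquad\|\xi\|_\circ\le CR,\qquad\|\xi'\|_\circ\le2M .
\end{equation}
We say that $x$ is \emph{close to the spiral at time $t$} if $\|e^tx-\xi(t)\|_\circ\le1/R$.

\subsection{An increasing family of convex functions}

Below, $\nabla$ always refers to the variable $x$.

\begin{proposition}\label{ufun}
If $\nu$ is a small enough absolute constant and $R$ is large enough, there is a function $u:\R^n\times\R\to\R$, with $u$ and $\nabla u$ continuous, for which the following assertions hold:
\begin{itemize}
\item[\rm(a)] $u$ is nondecreasing in $t$, and $u(x,t+1)=u(ex,t)$. The function $u(\cdot,t)$ is strongly convex with modulus $ce^{2t}/R^2$ and has a $Ce^{2t}$-Lipschitz gradient. Also $u(0,t)<-3$, and $u(x,t)\to\infty$ as $t\to\infty$ for $x\ne0$.
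\item[\rm(b)] Let $u(x,t)\le0$. Then $u(x,\cdot)$ is $CM$-Lipschitz on $(-\infty,t+3]$, and $u(x,s)\le C$ and $\|\nabla u(x,s)\|\le Ce^s$ there. Moreover, $u(x,s)<-3$ for $s\le t-C$.
\item[\rm(c)] Let $x$ be close to the spiral at time $t_0$. Then $u(x,t_0-1/M)<-3$, and $u(x,\cdot)$ has a zero $t_*$ with $|t_*-t_0|\le C/(RM)$. With $v=M(t_*-s)$,
\begin{align*}
u(x,s)&\le-c\min\{1,v\}&&(s\le t_*),\\
\|e^{-t_0}\nabla u(x,s)-100\,a(t_0)\|_\circ&\le C\min\{1,R^{-1}+|v|\}&&(s\le t_*+3).
\end{align*}
\end{itemize}
\end{proposition}

\begin{proof}
Define
\begin{gather*}
b(s)=\ip{a(s)}{\xi(s)}-\tfrac\nu2\|a(s)\|^2+\nu R^{-2}\|\xi(s)\|^2,\\
\ell_s(y)=|\ip{a(s)}{e^sy}|-b(s),\qquad m_t(y)=\sup_{s\le t}\ell_s(y)=\max_{t-1\le s\le t}\ell_s(y),\\
E_t(x)=\min_y\Big\{m_t(y)+\frac{e^{2t}}{2\nu}\|y-x\|^2\Big\},\qquad
\tilde u(x,t)=E_t(x)+\nu R^{-2}\|e^tx\|^2,
\end{gather*}
and $u=100\tilde u$. By \eqref{sizes}, $b-\ip a\xi$ is bounded by $C\nu$ and is $C\nu M$-Lipschitz. Thus $1/3\le b\le3$ for small $\nu$.

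The function $E_t$ is a Moreau envelope of the convex $e^t$-Lipschitz function $m_t$. We use its standard properties \cite{BC}. It is convex, $m_t-\nu/2\le E_t\le m_t$, and $\nabla E_t$ is $e^{2t}/\nu$-Lipschitz. The minimizer $y$ is characterized by $e^{2t}(x-y)/\nu\in\partial m_t(y)$, and this vector is $\nabla E_t(x)$. It lies in the convex hull of the vectors $\pm e^sa(s)$, $t-1\le s\le t$. Hence
\begin{equation}\label{moreau}
\|\nabla E_t(x)\|_\circ\le e^t,\qquad e^t\|y-x\|\le\nu .
\end{equation}
We prove (c) first, since it determines $\nu$.

\smallskip
(c) Let $R\ge40/\nu$, and consider any $y$ with $e^{t_0}\|y-x\|\le2\nu$. For $M|s-t_0|\le1$, \eqref{sizes} gives
\[
\|e^sy-\xi(s)\|\le C(\nu+M|s-t_0|).
\]
Consequently, there is an absolute $c_0\in(0,1)$ with the following property. If $\nu\le c_0$ and $M|s-t_0|\le c_0$, then $\ip{a(s)}{e^sy}>0$ and, for almost every such $s$,
\begin{equation}\label{incr}
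\partial_s\ell_s(y)=\ip{a'}{e^sy-\xi}+\ip a{e^sy}+M\|a\|^2-MR^{-2}\ip a\xi+O(\nu M)\ge M/8 .
\end{equation}
Next, \eqref{sep} gives
\begin{equation}\label{old}
\ell_s(y)\le-\tfrac1{16}\min\{1,M(t_0-s)\}+C\nu,\qquad\forall s\le t_0,
\end{equation}
while $|\ell_s(y)|\le C\nu$ for $M|s-t_0|\le\nu$. Take $\nu$ much smaller than $c_0$. Using \eqref{old} before time $t_0-c_0/M$ and \eqref{incr} after it, we get $m_s(y)=\ell_s(y)$ whenever $M|s-t_0|\le\nu$.

For such $s$, apply this to $y=x-\nu e^{-s}a(s)$. Then $e^sa(s)\in\partial m_s(y)$, so $y$ is the minimizer defining $E_s(x)$. Therefore, for $M|s-t_0|\le\nu$,
\begin{align}
\tilde u(x,s)&=\ell_s(x)-\tfrac\nu2\|a(s)\|^2+\nu R^{-2}\|e^sx\|^2\notag\\
&=\ip{a(s)}{e^sx-\xi(s)}+\nu R^{-2}\big(\|e^sx\|^2-\|\xi(s)\|^2\big),\notag\\
\nabla\tilde u(x,s)&=e^s\big(a(s)+2\nu R^{-2}e^sx\big).\label{gradu}
\end{align}
The first line and \eqref{incr} give $\partial_s\tilde u\ge M/10$ almost everywhere on this interval. The second gives $|\tilde u(x,t_0)|\le2/R$. By \eqref{old}, $\tilde u(x,t_0-1/M)\le-1/16+C\nu<-3/100$. We now fix $\nu$ so small that all these inequalities hold.

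There is thus a zero $t_*$ with $M|t_*-t_0|\le20/R\le\nu/2$. The function $\tilde u$ is nondecreasing in $t$, because $m_t$ and both quadratic terms are. Hence $\tilde u(x,s)\le-\min\{v,\nu/2\}/10$ for $s\le t_*$. The gradient estimate follows from \eqref{gradu} and \eqref{sizes} when $M|s-t_0|\le\nu$. Otherwise $|v|\ge\nu/2$, and it follows from \eqref{moreau}.

\smallskip
(a) and (b) Put $[x]=\max_s|\ip{a(s)}x|+\|x\|/R$. The definitions give
\begin{equation}\label{growth}
c\,[e^tx]-C\le\tilde u(x,t)\le-\tfrac13+[e^tx]+[e^tx]^2 .
\end{equation}
Together with periodicity and the properties of $E_t$, this proves (a). If $u(x,t)\le0$, then $[e^tx]\le C$. So \eqref{growth} and \eqref{moreau} give all of (b) except the Lipschitz bound. For that bound, write
\[
E_s(x)=\min_{\|z\|\le\nu}\ \max_{0\le r\le1}\Big\{e^{-r}|\ip{a(s-r)}{e^sx+z}|-b(s-r)+\frac{\|z\|^2}{2\nu}\Big\}.
\]
Proposition~\ref{curve} implies $|\ip{a'}y|\le2M[y]$ for all $y$, and $|b'|\le CM$. Each expression in braces is therefore $CM$-Lipschitz in $s\le t+3$, and so is $E_s(x)$. The term $\nu R^{-2}\|e^sx\|^2$ is $C$-Lipschitz there.

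The last formula also shows that $u$ is continuous. By convexity and differentiability in $x$, so is $\nabla u$.
\end{proof}

\subsection{The objective function}

The sets $\{u(\cdot,t)\le0\}$ are convex and nested, but parts of their boundaries change speed abruptly. We smooth these changes with terms which look ahead in $t$ on geometrically decreasing time scales. A barrier term then restores the normal direction near the spiral, with accuracy $O(1/R)$.

\begin{proposition}\label{hard}
There is an absolute constant $C_0$ such that, for $R\ge C_0$ and $M=2^m\ge C_0R^2$, there exists $f:\R^n\to[0,\infty)$, with $n\le CR^2\log M$ and $f(0)=0$, for which the following assertions hold:
\begin{itemize}
\item[\rm(a)] If $x$ is close to the spiral at time $t_0$, then $f(x)\ge ce^{-2t_0}$ and
\[
e^{t_0}\nabla f(x)=\lambda q,\qquad\text{where }\ 0<\lambda\le C/M,\quad\|q-a(t_0)\|_\circ\le C/R .
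\]
\item[\rm(b)] $\nabla f$ is $C$-Lipschitz on $\R^n$.
\item[\rm(c)] $f$ is strongly quasiconvex with modulus $c/(MR^2)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $J=\lceil m/7\rceil$, so that $M\le2^{7J}\le2^7M$. For $0\le i\le J$, put $\Delta_i=2^{-8i}$ and $z_i=-2-2^{-i}$. For $z<0$, put $\Phi(z)=R^{-1}(1/|z|-1)_+^2$. This function is convex and nondecreasing. With $y=1/|z|>1$,
\begin{equation}\label{Phi}
\Phi\le\Phi'=2R^{-1}(y-1)y^2,\qquad0\le\Phi''\le6R^{-1}y^4 .
\end{equation}
On the open set $\Omega=\{(x,t):u(x,t)<0\}$, define
\begin{gather*}
w_i(x,t)=\frac{2^{7i}}{\Delta_i}\int_{t+\Delta_i}^{t+2\Delta_i}\big(u(x,s)-z_i\big)_+^2\,ds,\qquad w_*(x,t)=M\,\Phi(u(x,t)),\\
w=w_*+\sum_{i=0}^Jw_i,\qquad F(x,t)=\int_{-\infty}^tw(x,s)\,ds .
\end{gather*}
Write $F=F_*+F_1$, where $F_*$ is the integral of $w_*$. By Proposition~\ref{ufun}(b), the integrand $w(x,s)$ vanishes for $s\le t-C$. Hence $F\in C^1(\Omega)$ and $\partial_tF=w$. Since $w$ is nondecreasing in $t$, we also have $w\ge cF$.

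Suppose that $x$ is close to the spiral at time $t_0\in[0,1]$, and let $t<t_*$. By Proposition~\ref{ufun}(b,c), $w_i(x,s)$ and $\|\nabla w_i(x,s)\|_\circ$ are at most $C2^{7i}$ for $s\le t$. Both vanish for $s\le t_0-1/M-2\Delta_i$. Therefore
\begin{equation}\label{F1}
F_1(x,t)+\|\nabla F_1(x,t)\|_\circ\le C\sum_{i=0}^J2^{7i}\big(2^{-8i}+M^{-1}\big)\le C_1
\end{equation}
for an absolute constant $C_1$. Fix $\Lambda=C_1+1$.

Now let $x\ne0$ be arbitrary. The function $u(x,\cdot)$ has a first zero and is Lipschitz up to it. So $F(x,t)\to\infty$ as $t$ increases to this zero. Hence there is a unique $t(x)$ with $F(x,t(x))=\Lambda$. By the implicit function theorem, $t(\cdot)$ is $C^1$ and $\nabla t=-\nabla F/w$. Define
\[
f(x)=e^{-2t(x)}\quad(x\ne0),\qquad f(0)=0 .
\]
Then
\begin{equation}\label{gradf}
\nabla f(x)=2e^{-2t}\,\frac{\nabla F(x,t)}{w(x,t)}\quad\text{at }t=t(x),\qquad f(ex)=e^2f(x).
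\end{equation}
The scaling identity gives $f(x)=O(\|x\|^2)$ and $\nabla f(x)=O(\|x\|)$ near $0$, so $f\in C^1(\R^n)$. It also allows us to assume $t_0\in[0,1]$ in (a), and $t(x)\in[0,1]$ in (b) and (c). Throughout, we write $t=t(x)$.

\medskip
(a) Use the variable $v=M(t_*-s)$, and let $v_0=M(t_*-t)>0$. By Proposition~\ref{ufun}(b,c), $cv\le|u(x,s)|\le Cv$ for $0<v\le2$, and $u(x,s)<-3$ for $v\ge2$. Consequently,
\[
\Phi(u)\le\frac C{Rv^2},\qquad\Phi'(u)\le\frac C{Rv^3}.
\]
The reverse inequalities hold, with $c$ in place of $C$, when $v$ is below a small absolute constant. By \eqref{F1},
\[
1\le F_*(x,t)=\int_{v_0}^\infty\Phi(u)\,dv\le\Lambda .
\]
The left inequality gives $v_0\le C/R$. Integrating over $[v_0,2v_0]$ and using the right inequality then gives $v_0\ge c/R$. It follows that $B=\int_{v_0}^\infty\Phi'(u)\,dv$ satisfies
\[
cR\le B\le CR,\qquad\int_{v_0}^\infty\Phi'(u)\,(R^{-1}+v)\,dv\le C,\qquad w(x,t)\ge cMR .
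\]
Since $\nabla F_*=\int_{v_0}^\infty\Phi'(u)\nabla u\,dv$, Proposition~\ref{ufun}(c) and \eqref{F1} yield
\[
\|\nabla F(x,t)-100e^{t_0}B\,a(t_0)\|_\circ\le C .
\]
Take $q=\nabla F(x,t)/(100e^{t_0}B)$. As $|t-t_0|\le C/(RM)$, assertion (a) follows from \eqref{gradf}.

\medskip
(b) For a map $H$, let $\lip H(x)=\limsup_{y\to x}\|H(y)-H(x)\|/\|y-x\|$. We write $\lip_x$ and $\lip_t$ for this quantity in the space and time variables. We first estimate the terms of $w$ at $(x,s)$, $s\le t$, using Proposition~\ref{ufun}(a,b).

Call the index $i$ \emph{active} at $s$ if $H_i:=u(x,s+2\Delta_i)-z_i\ge0$. If $i$ is not active, then $w_i$ vanishes near $(x,s)$. If it is active, then $H_i\le C$ and
\[
\|\nabla w_i\|\le C2^{7i}H_i,\qquad\lip_x\nabla w_i\le C2^{7i},\qquad\lip_tw_i\le2^{15i}H_i^2 .
\]
For $i=0$, all three quantities are at most $C$. For active $i\ge1$, the relations $\Delta_{i-1}\ge2\Delta_i$ and $z_i-z_{i-1}=2^{-i}$, with the monotonicity of $u$, give
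\begin{equation}\label{prev}
w_{i-1}\ge2^{7(i-1)}(H_i+2^{-i})^2 .
\end{equation}
Therefore
\begin{equation}\label{layers}
\|\nabla w_i\|\le C2^iw_{i-1},\qquad\lip_x\nabla w_i\le C2^{2i}w_{i-1},\qquad\lip_tw_i\le C2^{8i}w_{i-1}.
\end{equation}

If $u(x,s)<-1$, then $w_*$ vanishes near $(x,s)$. Otherwise put $y=1/|u(x,s)|\ge1$. Then $J$ is active and $w_J\ge M$, so
\begin{equation}\label{wlow}
w\ge M\big(1+(y-1)^2/R\big)\ge cM(1+y^2/R).
\end{equation}
By \eqref{Phi} and \eqref{wlow},
\begin{equation}\label{barrier}
\|\nabla w_*\|\le Cyw,\qquad\lip_x\nabla w_*\le Cy^2w,\qquad\lip_tw_*\le CMyw .
\end{equation}

Let $Q=2^i$, where $i$ is the largest index active at $t$. Such an index exists because $F(x,t)>0$, and no larger index is active at any $s\le t$. Let $Y=1/|u(x,t)|$ if $u(x,t)\ge-1$, and $Y=0$ otherwise. Put $Z=Q+Y$. Summing \eqref{layers} and \eqref{barrier}, we obtain at every $(x,s)$ with $s\le t$
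\[
\|\nabla w\|\le C(1+Zw),\qquad\lip_x\nabla w\le C(1+Z^2w).
\]
We integrate these bounds over $[t-C,t]$, where $\int w=\Lambda$. For the second bound, the reverse Fatou lemma applies because $\nabla w(\cdot,s)$ is Lipschitz near $x$, uniformly in $s\le t$. Since $w(x,t)\ge c$, we find at $(x,t)$
\begin{equation}\label{four}
\|\nabla F\|\le CZ,\quad\lip_x\nabla F\le CZ^2,\quad\|\nabla w\|\le CZw,\quad\lip_tw\le C(Q^8+MY)w .
\end{equation}
We claim that, at the same point,
\begin{equation}\label{balance}
Z^2\le Cw,\qquad(Q^8+MY)Z^2\le Cw^2 .
\end{equation}

\noindent{\sc Case 1:} $Y=0$. We have $w\ge cQ^5$, by \eqref{prev} if $Q>1$ and by $w\ge c$ if $Q=1$. Since $Z=Q$, this gives \eqref{balance}.

\smallskip
\noindent{\sc Case 2:} $Y\ge1$. Now $Q^7\le2^7M$, and \eqref{wlow} holds with $y=Y$. As $R\le M$, we get $Z^2\le Cw$. Also $Q^8+MY\le CMZ$ and
\[
Z^3\le C\big(M+R^{3/2}(1+Y^2/R)^{3/2}\big)\le CM(1+Y^2/R)^2 .
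\]
Thus $MZ^3\le Cw^2$, and \eqref{balance} follows.

\smallskip
By \eqref{four} and \eqref{balance}, $\|\nabla t\|\le CZ/w\le C$. The chain and quotient rules, applied to $\nabla t=-\nabla F/w$, give
\[
\lip\nabla t\le\frac{\lip_x\nabla F+2\|\nabla w\|\|\nabla t\|+(\lip_tw)\|\nabla t\|^2}{w}
\le C\Big(\frac{Z^2}w+\frac{(Q^8+MY)Z^2}{w^2}\Big)\le C .
\]
Hence $\lip\nabla f\le C$ at every $x\ne0$. Since $\nabla f$ is continuous, it is $C$-Lipschitz on every segment.

\medskip
(c) We verify \eqref{char}, which is trivial at $x=0$. Let $x\ne0$ and $f(y)\le f(x)$. Then $(y,t)\in\Omega$ and $F(y,t)\le\Lambda$; for $y=0$ this holds because $F(0,\cdot)=0$.

The function $F(\cdot,t)$ is a sum of integrals, with nonnegative weights, of functions $\phi(u(\cdot,s))$. Here $\phi$ is $\Phi$ or $(\cdot-z_i)_+^2$, so it is convex and nondecreasing. Also $\phi'(u(x,s))=0$ unless $s\ge-C$. Strong convexity of $u$ therefore gives
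\[
\phi(u(y,s))-\phi(u(x,s))\ge\phi'(u(x,s))\big(\ip{\nabla u(x,s)}{y-x}+cR^{-2}\|y-x\|^2\big).
\]
Let $W$ be the expression for $F(x,t)$ with every $\phi$ replaced by $\phi'$. After integration,
\begin{equation}\label{sq}
0\ge F(y,t)-F(x,t)\ge\ip{\nabla F(x,t)}{y-x}+cR^{-2}W\|y-x\|^2 .
\end{equation}
At all arguments which occur, $\phi'\ge c\phi$, by \eqref{Phi} and the bound $u\le C$. So $W\ge c\Lambda$. Since $u(x,\cdot)$ is $CM$-Lipschitz, we also have
\[
W\ge M\int_{-\infty}^t\Phi'(u(x,s))\,ds\ge c\,\Phi(u(x,t)).
\]
Thus $w(x,t)\le CM+M\Phi(u(x,t))\le CMW$. Now \eqref{gradf} and \eqref{sq} give
\[
\ip{\nabla f(x)}{y-x}\le-\frac c{MR^2}\|y-x\|^2,
\]
as required.
\end{proof}

\section{Sharpness of the R-linear rate}\label{S5}

We now choose scaling matrices which keep the iterates close to the spiral, whatever steps the line search accepts.

\begin{theorem}\label{lower}
For every $L>0$ there is $C=C(L)$ with the following property. Let $\mu\ge1$ and $\kappa=L/\gamma>C$. Then there exist $f\in\mathcal F(L,\gamma)$ and $x_0\ne x^*$, in dimension $n\le C\eps^{-2}\log\kappa$ (with $n=2$ if $\mu=1$), such that the following statements hold for every choice of the parameters of Algorithm~\ref{alg}:
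\begin{itemize}
\item[\rm(a)] There are matrices $\D_k\in\mathfrak D_\mu$ for which
\begin{equation}\label{slow}
f(x_k)-f(x^*)\ge\Big(1-\frac CN\Big)^k\big(f(x_0)-f(x^*)\big),\qquad\forall k\ge0 .
\end{equation}
\item[\rm(b)] If $\mu\le2$, these matrices can be taken diagonal, with diagonal entries in $\{1/\mu,\mu\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Constants may now depend on $L$. We use two large constants $A$ and $A'$, chosen in this order. The constants in the estimates which determine $A$ do not depend on $A$. By \eqref{step} and the Lipschitz continuity of the gradient, every run satisfies
\begin{equation}\label{loss}
f(x_{k+1})\ge f(x_k)-(1+L/2)\|p_k\|^2 .
\end{equation}

Suppose first that $\eps^4\kappa\le A'$, so that $N\le(1+A')\kappa/\sigma^2$. Take $f(x)=\frac\gamma2\|x\|^2$ on $\R^2$ and any $x_0\ne0$. Then $\|g_k\|^2=2\gamma f(x_k)$. For (a), Proposition~\ref{kant} provides $\D_k$ with $\|p_k\|=\sigma\|g_k\|$. For (b), take $\D_k=\mu I$ and note that $\sigma\ge4/5$. In both cases, \eqref{loss} gives \eqref{slow}.

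Suppose now that $\eps^4\kappa>A'$, and put $R=A/\eps$. Multiply the function of Proposition~\ref{hard} by $L/C$, with $C$ from part (b) of that proposition. Its gradient becomes $L$-Lipschitz, and its modulus becomes $c_2L/(MR^2)$ with an absolute $c_2$. Let $M$ be the largest power of two with $M\le c_2\kappa/R^2$. If $A'$ is large in terms of $A$, then $M\ge C_0R^2$. We obtain $f\in\mathcal F(L,\gamma)$ with $x^*=0$, in the stated dimension. Let $x_0=\xi(0)$.

It suffices to keep every $x_k$ close to the spiral, with $\|p_k\|\le\frac54\sigma\|g_k\|$. Indeed, Proposition~\ref{hard}(a) then gives $\|g_k\|^2\le Cf(x_k)/M^2$. By \eqref{loss},
\[
f(x_{k+1})\ge(1-C\sigma^2/M^2)f(x_k).
\]
This implies \eqref{slow}, because $M\ge c_2\eps^2\kappa/(2A^2)$ and $N\le2\eps^4\kappa^2/\sigma^2$.

We first describe one step. Let $x$ be close to the spiral at time $t$, put $z=e^tx-\xi(t)$, and let $q$ be as in Proposition~\ref{hard}(a). Since $R\ge A$ is large, $1/3\le\|q\|\le\|q\|_\circ\le2$. By \eqref{step}, the next iterate $x^+$ satisfies
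\begin{equation}\label{short}
e^t\|x^+-x\|\le C/M\le C/R^2 .
\end{equation}
Suppose that $x^+=x-e^{-t}(\tau q+y)$, where $0\le\tau\le1/R$ and $\|y\|_\circ\le1$. Put $t^+=t+\tau/M$ and $z^+=e^{t^+}x^+-\xi(t^+)$. By \eqref{sizes} and Proposition~\ref{curve}(b), in the norm $\|\cdot\|_\circ$,
\[
e^{t^+}x^+=\xi(t)+z-\tau q-y+O(\tau R/M),\qquad
\xi(t^+)=\xi(t)-\tau a(t)+O(\tau^2+\tau/R).
\]
Hence
\begin{equation}\label{track}
\|z^+\|_\circ\le\|z-y\|_\circ+C\tau/R .
\end{equation}

\smallskip
(a) We use the Euclidean norm. Given $x$ close to the spiral, choose $t$ to minimize $\|e^tx-\xi(t)\|$. The minimum exists because $\|\xi\|\ge2/5>1/R$ and $x\ne0$. At the minimum, $z$ is orthogonal to
\[
\big(e^tx-\xi'(t)\big)/M=q+O(1/R).
\]
Thus $|\ip zq|\le C\|z\|/R$, and there is a unit vector $v\perp q$ with $\ip zv\ge\frac34\|z\|$.

By Proposition~\ref{kant}, some $\D\in\mathfrak D_\mu$ maps $q/\|q\|$ to $\sigma q/\|q\|+\eps v$. With this scaling matrix, $\|p_k\|=\sigma\|g_k\|$ and
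\[
x^+=x-e^{-t}l\,\big(\sigma q/\|q\|+\eps v\big),
\]
where $0<l\le1/(4R)$ by \eqref{short}. So \eqref{track} applies with $\tau\le3l$ and $y=l\eps v$.

If $\|z\|\le1/(2R)$, then $\|z^+\|\le\|z\|+2l\le1/R$. Otherwise $l\eps\le\|z\|/2$, and
\[
\|z-l\eps v\|^2\le\|z\|^2-l\eps\|z\|\le(\|z\|-l\eps/2)^2 .
\]
Then $\|z^+\|\le\|z\|-l\eps/2+Cl/R\le\|z\|$, provided that $A=\eps R$ is large. In both cases $x^+$ is close to the spiral, and (a) follows by induction.

\smallskip
(b) We use the norm $\|\cdot\|_\square$, and carry the time along by $t_0=0$ and $t_{k+1}=t_k^+$. The bound $\|p_k\|\le\frac54\sigma\|g_k\|$ is automatic, since $\sigma\ge4/5$.

Let the $i$th diagonal entry of $\D$ be $\mu$ if $z_iq_i\ge0$, and $1/\mu$ otherwise. Then $\sigma\D=I+\eps\Sigma$, where $\Sigma$ is a diagonal matrix of signs. Hence
\[
x^+=x-e^{-t}(\tau q+y),\qquad y=\tau\eps\Sigma q,
\]
for some $\tau>0$. As $\eps\le3/5$, \eqref{short} gives $\tau\le C/M\le1/(2R)$. Since $z_iy_i\ge0$,
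\[
|z_i-y_i|\le\max\{|z_i|-|y_i|,\,|y_i|\}.
\]
Let $\psi$ be the $1$-periodic function equal to $|1-2\theta|$ for $\theta\in[0,1]$. By Propositions~\ref{curve}(a) and~\ref{hard}(a), $\sqrt n\,|q_i|\ge\psi(Mt)-C/R$ for every $i$. Since $\psi$ is $2$-Lipschitz and $2\tau\le1/R$, \eqref{track} yields a constant $C_2\ge1$ such that
\begin{equation}\label{rec}
\|z^+\|_\square\le\max\Big\{\frac{C_2}M,\ \|z\|_\square+\int_{Mt}^{Mt^+}\Big(\frac{C_2}R-\eps\psi(\theta)\Big)d\theta\Big\}.
\end{equation}
Take $A\ge2C_2^2$. The integrand then has nonpositive mean over a period. Its integral over any interval is therefore at most the integral of its positive part over one period, which is at most
\[
\frac{C_2}R\cdot\frac{C_2}{\eps R}\le\frac1{2R}.
\]
Assume that $x_j$ is close to the spiral at time $t_j$ for all $j\le k$. The initial error is zero, so iterating \eqref{rec} gives
\[
\|e^{t_{k+1}}x_{k+1}-\xi(t_{k+1})\|_\square\le\frac{C_2}M+\frac1{2R}\le\frac1R .
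\]
This completes the induction and the proof.
\end{proof}

Theorems~\ref{upper} and~\ref{lower} together prove \eqref{main}.

\begin{remark}
(a) For $\mu>1$, these examples satisfy the hypotheses of \cite[Theorem~4.1]{ABSY} with $K=\R^n$. Their level sets are bounded, and the direction assumption holds because $\ip{g_k}{d_k}\le-(\alpha_{\min}/\mu)\|g_k\|^2$. Since \eqref{slow} holds for all $k$, allowing a prefactor which depends on $f$, $x_0$ and $n$ would not permit a better order in that theorem.

(b) The proof of Theorem~\ref{lower}(b) uses only that $x_{k+1}-x_k$ is a positive multiple of $-\D_kg_k$ with $\|x_{k+1}-x_k\|\le H\|g_k\|$ for a fixed $H$. In that generality, \eqref{loss} is replaced by $f(x_{k+1})\ge f(x_k)-(H+LH^2/2)\|g_k\|^2$. So for $\mu\le2$, the bound \eqref{slow} holds with $C=C(L,H)$ for every such step size rule. This includes the scaled gradient projection method of \cite{BZZ} with $K=\R^n$.
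\end{remark}

\section{Conclusion}

In this study, we found the order of the worst-case R-linear rate of SGM on unconstrained smooth strongly quasiconvex problems, jointly in the condition number and the scaling bound. For fixed $L$ and line search parameters, it corresponds to $\Theta(\mu^2\kappa+(\mu-1)^4\mu^{-2}\kappa^2)$ iterations per digit. Scaling matrices within $O(\kappa^{-1/4})$ of the identity preserve the order of the unscaled method, and larger deviations can destroy it even when the matrices are diagonal. The lower bound also limits any result for a class of constrained problems that includes $K=\R^n$. The upper bound is proved only for $K=\R^n$, and we do not claim that the dimension of the examples is the smallest possible.

\end{document}
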